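# Unbiased Polylogarithmic-Time Likelihood Updates for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data, one pass at an anchor parameter is enough to estimate the log-likelihood at other parameters from a few observations, without bias. Existing analogues for hidden Markov models (HMMs) are biased or rely on the filter forgetting its past quickly. We show that fast forgetting is not needed. After one pass through any sequence of $T$ observations, the log-likelihood can be estimated without bias from $O(\log T)$ observations in expectation. The variance is within polylogarithmic factors, and a polynomial in the number of parameters, of the bounds familiar from independent data. The smallest transition probability enters only through its logarithm. Near the maximum, we also obtain a positive unbiased likelihood estimator and an E step that is accurate in total variation, both at polylogarithmic cost. These give exact posterior sampling and, under a Polyak–Łojasiewicz condition, maximum likelihood estimation in three passes. The key is an inequality showing that near-optimality of the anchor limits the effect of serial dependence at every time scale. If some transitions are forbidden, the cost becomes about $\sqrt T$, and we prove that no substantially smaller summary of the data suffices.

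## 1 Introduction

Hidden Markov models describe time series that switch between a small number of unobserved regimes (Zucchini et al., 2016). They are usually fitted by the Baum-Welch algorithm (Baum et al., 1970), by numerical maximization, or by Markov chain Monte Carlo. All three read the whole series whenever the parameter changes. This is most expensive for high-frequency data, where the series is long and the hidden state rarely switches.

For independent data, variance reduction removes this cost. One pass at an anchor parameter supplies control variates, and later updates use small random subsamples. The resulting estimates are unbiased, so they support exact optimization (Johnson and Zhang, 2013) and posterior sampling (Bardenet et al., 2017; Quiroz et al., 2019; Cornish et al., 2019).

The log-likelihood of an HMM is not a sum of terms that can be evaluated locally. Most subsampling methods therefore surround each subsequence with a buffer (Foti et al., 2014; Ma et al., 2017; Ye et al., 2017; Aicher et al., 2019), and Fischer (2026) truncates the forward recursion in a similar way. Truncation introduces bias, and the buffer must exceed the forgetting time of the filter. That time can be of order $1/\Gamma_{\min}$, where $\Gamma_{\min}$ is the smallest transition probability. Quiroz et al. (2026) give an unbiased estimator for recursive likelihoods, which runs the recursion up to the last sampled index. Their variance bound holds within $O(T^{-1/2})$ of the anchor and assumes uniformly bounded third derivatives of the predictive log densities. For HMMs, such bounds again come from forgetting.

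Sidrow et al. (2023) sought cheap updates with no buffer and no error in the likelihood. They combined a variance-reduced M step with a partial E step that refreshes one time index from stale neighboring messages. Their method performs well empirically. However, their convergence theorem gives no rate and excludes the partial E step, and they note that up-to-date weights would require a full pass.

In this paper, we show that their goal can be met even when the chain mixes arbitrarily slowly on the scale of the data. Write $\ell$ for the log-likelihood. After one pass at $\phi_0$, we estimate $\ell(\phi)$ for any $\|\phi-\phi_0\|\le R$, without bias, at expected cost $O(\log T)$ and with standard deviation at most

$$\operatorname{polylog}(T/\Gamma_{\min})\cdot\big(\sup\ell-\ell(\phi_0)+rLTR^2\big).$$

Here $r$ is the number of parameters and $L$ is a smoothness constant for a single time step. The bound holds for every radius and every observed sequence, whether or not the model is correct. It remains useful when $\Gamma_{\min}=T^{-100}$.

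We first review HMMs and variance reduction. We then state an inequality for boundary effects and use it to build our estimators and a fitting algorithm. After some practical considerations, we treat models with forbidden transitions. All proofs are in the appendix.

## 2 Background

### 2.1 Hidden Markov Models

Fix observations $y_1,\dots,y_T$. The hidden states $X_t$ lie in $\{1,\dots,N\}$, and the parameter is $\phi\in\mathbb R^r$. Let $b_t^{(k)}(\phi)$ be the log density of $y_t$ in state $k$, and let $\Gamma_t(\phi)$ be the transition matrix from time $t-1$ to time $t$. Both may depend on covariates and earlier observations.

To treat the ends uniformly, set $X_0=X_{T+1}=1$. Let every row of $\Gamma_1$ equal the initial distribution, and let every entry of $\Gamma_{T+1}$ equal one. Then

$$e^{\ell(\phi)}=p(y;\phi)=\sum_{x_1,\dots,x_T}\ \prod_{t=1}^{T+1}\Gamma_t^{(x_{t-1},x_t)}\prod_{t=1}^Te^{b_t^{(x_t)}}.$$

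Let $\pi_\phi$ be the conditional law of the hidden path given $y$. The E step computes its one- and two-state marginals, called the weights.

### 2.2 Block Log-Likelihoods

A *block* is an interval $v=(s,t)$ with integers $0\le s<t\le T+1$. Its length is $|v|=t-s$, and its boundary states are $X_v=(X_s,X_t)$. With $P_t=\operatorname{diag}(e^{b_t^{(1)}},\dots,e^{b_t^{(N)}})$, define

$$A_v^{(i,j)}(\phi)=\log\big(\Gamma_{s+1}P_{s+1}\Gamma_{s+2}\cdots P_{t-1}\Gamma_t\big)^{(i,j)}.$$

Thus $\ell=A_o^{(1,1)}$ for $o=(0,T+1)$. If $m$ splits $v$ into $v^-=(s,m)$ and $v^+=(m,t)$, then

$$A_v^{(i,j)}=\log\sum_k\exp\big(A_{v^-}^{(i,k)}+b_m^{(k)}+A_{v^+}^{(k,j)}\big).\tag{1}$$

Splitting repeatedly at $m=\lfloor(s+t)/2\rfloor$ gives a binary tree with root $o$, $T$ internal nodes, $T+1$ leaves of length one, and $h=1+\lceil\log_2(T+1)\rceil$ levels. Such trees are used for changes in the evidence and for parallel inference (Delcher et al., 1996; Hassan et al., 2021). A change in the parameter is harder to handle, because it alters every node.

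### 2.3 Variance Reduction for Independent Data

Suppose $\ell=\sum_t\ell_t$ and each $\ell_t$ has an $L$-Lipschitz gradient. The *difference estimator* takes the tangent approximation of $\ell$ at $\phi_0$ and adds $T$ times the Taylor remainder of one random $\ell_t$. It is unbiased, and its standard deviation is at most $LTR^2/2$ when $\|\phi-\phi_0\|\le R$. This is our benchmark.

## 3 Variance-Reduced Likelihoods for HMM Inference

We use the following conditions, in which $\phi_0$ is the anchor.

1. Each $\log\Gamma_t^{(i,j)}$ and each $b_t^{(k)}$ has an $L$-Lipschitz gradient on $\mathbb R^r$.
2. $\Gamma_t^{(i,j)}(\phi)\ge\Gamma_{\min}>0$ for all $t,i,j,\phi$. We write $K=1+\log(1/\Gamma_{\min})$.
3. $\sum_t\max_k\|\nabla b_t^{(k)}(\phi_0)\|^2\le LT$.

Condition 1 is a state-by-state form of the smoothness condition of Sidrow et al. (2023). Condition 3 can be met by enlarging $L$. Section 4 discusses Condition 2. Throughout, $C$ denotes an absolute constant that may change from line to line.

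### 3.1 Boundary Effects near an Optimum

We measure serial dependence in a block by how much its score depends on its boundary states:

$$S_v=\max_{e,e'\in\{1,\dots,N\}^2}\big\|\nabla A_v^{(e)}(\phi_0)-\nabla A_v^{(e')}(\phi_0)\big\|.$$

Fast forgetting keeps $S_v$ bounded, but in a persistent chain $S_v$ can be proportional to $|v|$. We control it through the *excess curvature*

$$D=\sup_{d\in\mathbb R^r}\Big\{\frac{\ell(\phi_0+d)+\ell(\phi_0-d)}2-\ell(\phi_0)-LT\|d\|^2\Big\}.$$

Directly from the definition,

$$0\le D\le\sup\ell-\ell(\phi_0).\tag{2}$$

In particular, $D=0$ at a maximum likelihood estimate. It also vanishes at every anchor if $\ell/T$ has a $2L$-Lipschitz gradient.

**Theorem 1.** *Under Conditions 1 and 2, any $k$ blocks $v_1,\dots,v_k$ with disjoint interiors satisfy*

$$\sum_{j=1}^kS_{v_j}\le8\sqrt{rLT\,(D+12Kk)}.$$

Suppose the series is divided into blocks of length $B$ and $D\le T/B$. Then the average of $S_v$ is $O(\sqrt{rLKB})$, the order of a sum of $B$ independent centered terms. The reason is that a cut in the chain costs only $O(K)$ in log-likelihood. If the boundary effects were larger, the chain could pay for the cuts and choose favorable states on each block, and a small change of parameter would raise the likelihood.

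The bounded cost of a cut is familiar from subadditivity arguments (Leroux, 1992). Weighing it against a bulk gain resembles the Imry–Ma argument in statistical physics (Imry and Ma, 1975; Aizenman and Wehr, 1990). The identity of Louis (1982) bounds the conditional variance of the total score at a maximum. Theorem 1 instead controls every family of blocks under the worst boundary states.

### 3.2 Partial E Step on a Tree

We store a tangent approximation at every node of the tree:

$$\tilde A_v^{(e)}(\phi)=A_v^{(e)}(\phi_0)+\nabla A_v^{(e)}(\phi_0)\cdot(\phi-\phi_0).$$

The *residual* of an internal node is the amount by which these approximations violate (1):

$$\psi_v^{(i,j)}(\phi)=\log\sum_k\exp\big(\tilde A_{v^-}^{(i,k)}+b_m^{(k)}+\tilde A_{v^+}^{(k,j)}\big)-\tilde A_v^{(i,j)}.\tag{3}$$

Let $q_v(k\mid i,j)$ be the distribution proportional to the summands in (3). At a leaf, set $\psi_v=A_v-\tilde A_v$.

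Computing $\psi_v$ and $q_v$ requires the model at one time index and $O(N^3+N^2r)$ operations. We call this amount of work a *visit*. Elementary functions and draws from uniform or Poisson distributions count as single operations.

To bound the residuals, put $G_v=0$ at leaves and otherwise

$$G_v=\max_{i,j,k}\big\|\nabla\big(A_{v^-}^{(i,k)}+b_m^{(k)}+A_{v^+}^{(k,j)}-A_v^{(i,j)}\big)(\phi_0)\big\|.$$

For a radius $R>0$, and with $\chi(x)=\min(x^2,x)$, define

$$w_v=\tfrac12LR^2+\chi(RG_v),\qquad W_v=\sum_{u\subseteq v}w_u,\qquad W=W_o.$$

The sum runs over the nodes in the subtree of $v$. Lemma 2 shows that $|\psi_v|\le w_v$ within distance $R$ of the anchor.

> **Algorithm 1** `Tree-Pass`$(\phi_0,R)$
>
> 1. From the leaves to the root, compute $A_v(\phi_0)$ and $\nabla A_v(\phi_0)$ using (1) and its derivative.
> 2. Store these together with $w_v$ and $W_v$.

> **Algorithm 2** `Tree-Update`$(v,\phi,\lambda)$, where $\lambda\ge2$
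>
> 1. Give each node $u\subseteq v$ an independent number $n_u\sim\text{Poisson}(\lambda w_u)$ of marks. To do so, draw their total from $\text{Poisson}(\lambda W_v)$ and send each mark down the tree using the stored subtree sums.
> 2. Treat $Z_u$ as identically one if the subtree of $u$ has no marks.
> 3. Visit the other nodes from the bottom up, omitting the sum at leaves:
> $$Z_u^{(i,j)}=\Big(1+\frac{\psi_u^{(i,j)}}{\lambda w_u}\Big)^{n_u}\sum_kq_u(k\mid i,j)\,Z_{u^-}^{(i,k)}Z_{u^+}^{(k,j)}.$$
> 4. Return $Z_v^{(1,1)}$.

Algorithm 1 is one *pass*. It evaluates the model and its gradients once per time index and uses $O(TN^3r)$ further operations. Algorithm 2 at the root gives the likelihood estimate

$$\hat p(\phi)=\exp\big(\tilde A_o^{(1,1)}(\phi)\big)\,Z_o^{(1,1)}.$$

It also defines a law $\hat\pi_\phi$ on hidden paths. Starting at the root, draw the midpoint state of each node with probability proportional to the summands in step 3.

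**Theorem 2.** *Under Conditions 1–3, for every observed sequence and every $R>0$,*

$$W\le Ch^2\,(D+KrLTR^2).\tag{4}$$

*After one pass, the following hold for every $\phi$ with $\|\phi-\phi_0\|\le R$ and every $\lambda\ge2$.*

*(a) Likelihood. The estimate $\hat p(\phi)$ is positive, takes at most $1+h\lambda W$ visits in expectation, and satisfies*

$$\mathbb E\,\hat p(\phi)=p(y;\phi),\qquad\operatorname{Var}\big(\hat p(\phi)/p(y;\phi)\big)\le e^{W/\lambda}-1.$$

*(b) E step. The same run gives $\mathbb E\,\|\hat\pi_\phi-\pi_\phi\|_{\mathrm{TV}}^2\le e^{W/\lambda}-1$. The weights of $\hat\pi_\phi$ at any time index take $O(h)$ further visits.*

*(c) Log-likelihood. There is an estimator $\hat\ell(\phi)$ that takes $O(h)$ visits in expectation and satisfies*

$$\mathbb E\,\hat\ell(\phi)=\ell(\phi),\qquad\operatorname{Var}\big(\hat\ell(\phi)\big)^{1/2}\le CK^2h^3\,(D+rLTR^2).$$

Part (c) is the HMM counterpart of the difference estimator, and it applies at every radius. Parts (a) and (b) are most useful when $D=O(1)$ and $LTR^2=O(1)$, the scale of confidence regions and posterior distributions. There $W=O(Kr\log^2T)$. Both the likelihood and the law of the entire hidden path are then obtained to accuracy $\varepsilon$ in $O(K^2r^2\varepsilon^{-2}\log^5T)$ visits.

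The factors in step 3 are Poisson estimators (Beskos et al., 2006), which De Sa et al. (2018) used to subsample factor graphs. The estimator in (c), defined in Appendix B, adds randomized telescoping (Rhee and Glynn, 2015). These devices need local terms of small total size. The residuals (3) and the bound (4) supply such terms.

### 3.3 Full Algorithm

Algorithm 3 alternates passes with a compass search (Kolda et al., 2003) that uses only $\hat\ell$. By (2), the variance bound improves as the anchor improves. The constant $\mu$ is specified in Theorem 3, and $\kappa=L/\mu$.

> **Algorithm 3** `Tree-MLE`$(\phi,\Delta,M,J)$
>
> Repeat steps 1 and 2 a total of $M$ times, and then return $\phi$.
>
> 1. Run `Tree-Pass`$(\phi,R)$ with $R=30\sqrt{r\Delta/\mu}$.
> 2. For $j=1,\dots,J$, set $\Delta\leftarrow\Delta/2$, $g=\Delta/(2r\kappa)$ and $\tau=\sqrt{g/L}$. Then run at most $\lfloor16r\kappa\rfloor+1$ rounds of the following.
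>    - Estimate $\ell/T$ at $\phi$ and at the $2r$ points obtained by changing one coordinate by $\pm\tau$. Use medians of means of fresh copies of $\hat\ell/T$, with the sample sizes in Appendix C.
>    - If the largest estimated gain is at least $g/2$, make that move. Otherwise proceed to the next $j$.

**Theorem 3.** *Let $\phi_{\rm init}$ be the starting point and $\Omega=\{\phi:\ell(\phi)\ge\ell(\phi_{\rm init})\}$. Suppose that:*

- *Conditions 1 and 2 hold, and Condition 3 holds at every point of $\Omega$;*
- *$\ell^*=\sup\ell$ satisfies $\ell^*-\ell(\phi_{\rm init})\le T\Delta$;*
- *$\|\nabla\ell(\phi)\|^2\ge2\mu T(\ell^*-\ell(\phi))$ on $\Omega$, for some $0<\mu\le L$.*

*Then, for any $\alpha\in(0,1)$, Algorithm 3 returns $\phi$ with $\ell^*-\ell(\phi)\le2^{-MJ}T\Delta$ with probability at least $1-\alpha$. It uses $M$ passes, and its expected number of further visits is at most*

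$$CM4^JK^4h^7r^8\kappa^5\log(2MJr\kappa/\alpha).$$

The last assumption is the Polyak–Łojasiewicz condition (Polyak, 1963). It requires a starting point above all suboptimal stationary values. Under it, the usual guarantee for gradient ascent is $O(\kappa\log(1/\varepsilon))$ passes to reduce the gap by a factor $\varepsilon$. With $J=1$, Algorithm 3 needs $\lceil\log_2(1/\varepsilon)\rceil$ passes, and the condition number affects only a term that is polylogarithmic in $T$.

With $M=3$ and $J=\lceil0.4\log_2T\rceil$, three passes bring the *total* log-likelihood within $\Delta T^{-1/5}$ of its maximum. The further work is $T^{4/5+o(1)}$ visits whenever $K$, $r$, $\kappa$ and $\log(1/\alpha)$ are $T^{o(1)}$.

A further pass at the fitted value supports exact Bayesian inference. Pseudo-marginal Metropolis–Hastings replaces the likelihood by a positive unbiased estimate, which is retained until a proposal is accepted. Its invariant law has the exact posterior as its parameter marginal (Andrieu and Roberts, 2009).

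**Corollary 1.** *Suppose Conditions 1–3 hold and $\ell(\phi_0)\ge\sup\ell-1$. For any prior and proposal distribution, one pass yields a pseudo-marginal sampler for the exact posterior. In stationarity, it accepts each proposed move with at least half the probability of the full-data sampler. A proposal $\phi$ takes at most $CK^2r^2h^5(1+LT\|\phi-\phi_0\|^2)^2$ visits in expectation.*

## 4 Practical Considerations

### 4.1 Choosing the Number of Marks

Algorithm 1 computes $W$. Taking $\lambda=\max(2,W/\varepsilon^2)$ therefore certifies a relative variance of at most $e^{\varepsilon^2}-1$. This choice requires neither $D$ nor a forgetting rate.

### 4.2 A Floor on the Transition Probabilities

Condition 2 can be enforced by writing each row of $\Gamma_t$ as $\Gamma_{\min}+(1-N\Gamma_{\min})\operatorname{softmax}(\eta)$. The logarithm of each entry is then a difference of two log-sum-exp functions. Its gradient in $\eta$ is 1-Lipschitz for every $\Gamma_{\min}$.

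Compared with plain softmax, the weight of each path is multiplied by at least $(1-N\Gamma_{\min})^T$. For $T\ge2$, the choice $\Gamma_{\min}=1/(NT^2)$ thus lowers the maximum log-likelihood by at most $2/T$, and it gives $K=O(\log(NT))$. Condition 2 is therefore harmless when the transition matrix is unconstrained.

### 4.3 Local Smoothness

The proof of Theorem 1 uses Conditions 1 and 2, and the supremum defining $D$, only for $\|d\|^2\le(D/T+12K)/L$. The rest of Theorem 2 uses them only within distance $R$ of the anchor. Theorem 2 thus also applies to models that are smooth only on compact sets, such as Gaussian models with unknown log variances. One fixes a ball around the anchor, restricts the supremum to it, and enlarges $L$ until the first radius fits inside.

## 5 Models with Forbidden Transitions

Some models require exact zeros. In the dive model of Sidrow et al. (2023), for example, the phases of a dive occur in a fixed order. Cuts can then have infinite cost, and the proof of Theorem 1 does not apply. We replace Conditions 1–3 by the following.

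4. The likelihood is positive. Each $\Gamma_t^{(i,j)}$ and each $e^{b_t^{(k)}}$ is either identically zero or has a logarithm with an $L$-Lipschitz gradient whose norm at $\phi_0$ is at most $\sqrt L$.

Entries of zero weight are dropped from all sums and maxima. Call a node *short* if $|v|\le1/(100\sqrt LR)$, and *long* otherwise. We modify Algorithm 2 so that it marks only short nodes and visits every long node. At a long node, the exact value $e^{\psi_u}$ replaces the Poisson factor.

**Theorem 4.** *(a) Suppose Condition 4 holds, $\|\phi-\phi_0\|\le R$ and $\lambda\ge4$. The modified estimate is positive and unbiased, takes at most $1+Ch\lambda\sqrt L\,TR$ visits in expectation, and satisfies*

$$\operatorname{Var}\big(\hat p(\phi)/p(y;\phi)\big)\le\exp\{4(D+17LTR^2)/\lambda\}-1.$$

*(b) For all large $T$, there are a two-state Gaussian HMM with $r=O(\log T)$, a radius $R$, and a family of data sets with the following properties. Every data set satisfies Condition 4 with $L=1$ and $\phi_0=0$, and both $\sup\ell-\ell(0)$ and $TR^2$ are $O(\log T)$. Suppose a randomized summary of the data determines $\ell(\phi)-\ell(0)$ to within 1, with probability at least $2/3$, for each fixed $\|\phi\|\le R$. Then the summary needs $\Omega(\sqrt{T/\log T})$ bits.*

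The marks do not depend on $\phi$, so the visited nodes and their children form a summary of this kind. When $r$, $N$, $D$ and $LTR^2$ are polylogarithmic, it contains $\sqrt T\operatorname{polylog}T$ real numbers in expectation under Condition 4. Under Conditions 1–3 it contains only $\operatorname{polylog}(T/\Gamma_{\min})$. Up to logarithmic factors and numerical precision, the square root is therefore optimal for summaries, and Condition 2 cannot be dropped from Theorem 2.

## 6 Discussion

Slow mixing has been regarded as the main obstacle to subsampling an HMM. Our results show that a good anchor largely removes it. Unbiased variance-reduced estimation costs only polylogarithmic and dimension factors more than it does for independent data. In the worst case, there is a polynomial difference between transitions that are very unlikely and transitions that are impossible.

Our results are theoretical, and we report no experiments. We have not optimized the constants or exponents, and those in Theorem 3 are too large to predict running times at moderate $T$. That theorem concerns Algorithm 3 and gives no guarantee for the algorithm of Sidrow et al. (2023). A natural next step is to use the weights from Theorem 2(b) inside their stochastic M step.

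## Appendix A: Proof of Theorem 1

We use two elementary facts. First, the boundary states of a block enter only through its first and last transitions, which lie in $[\Gamma_{\min},1]$. Hence

$$|A_v^{(e)}(\phi)-A_v^{(e')}(\phi)|\le2K\quad\text{for all }e,e',\phi.\tag{5}$$

Second, let $H=\log\sum_xe^{H_x}$, where each $H_x$ is a sum of at most $2T$ functions with $L$-Lipschitz gradients. Each $H_x+LT\|\phi\|^2$ is convex, and so $H+LT\|\phi\|^2$ is convex. Therefore

$$H(\phi+d)\ge H(\phi)+\nabla H(\phi)\cdot d-LT\|d\|^2.\tag{6}$$

This applies to $H=\ell$. We also write $B_t=\log\sum_ke^{b_t^{(k)}}$.

*Proof of Theorem 1.* Complete the given blocks to a partition of $(0,T+1)$ into at most $2k+1\le3k$ blocks. For any choice of one entry $e_v$ per block, let

$$H=\sum_vA_v^{(e_v)}+\sum_{\text{cut points }t}B_t.$$

The likelihood is the sum of $\exp\big(\sum_vA_v^{(x_v)}+\sum_tb_t^{(x_t)}\big)$ over the states at the cut points. Replacing each $A_v^{(x_v)}$ by $A_v^{(e_v)}$ and using (5) gives $|\ell-H|\le6Kk$ everywhere. Expanding $e^H$ as a sum shows that $H$ also satisfies (6).

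For each given block $v_j$, pick entries $e_j,e_j'$ for which

$$s_j=\nabla A_{v_j}^{(e_j)}(\phi_0)-\nabla A_{v_j}^{(e_j')}(\phi_0)$$

has norm $S_{v_j}$. Fix $d$, and exchange $e_j$ and $e'_j$ wherever $d\cdot s_j<0$. Let $H$ use the entries $e_j$ and let $H'$ use the entries $e_j'$. Both use $(1,1)$ on the other blocks. Then $d\cdot(\nabla H-\nabla H')(\phi_0)=\sum_j|d\cdot s_j|$.

Apply (6) to $H$ with displacement $d$ and to $H'$ with displacement $-d$. Adding the two inequalities gives

$$\begin{aligned}\sum_j|d\cdot s_j|&\le H(\phi_0+d)-H(\phi_0)+H'(\phi_0-d)-H'(\phi_0)+2LT\|d\|^2\\&\le\ell(\phi_0+d)+\ell(\phi_0-d)-2\ell(\phi_0)+24Kk+2LT\|d\|^2\\&\le2(D+12Kk)+4LT\|d\|^2.\end{aligned}$$

The first and last expressions do not depend on the exchanges. Now let $d$ have independent coordinates that are uniform on $\{-\sigma,\sigma\}$. Khinchin's inequality states that $\mathbb E|d\cdot s|\ge\sigma\|s\|/\sqrt2$ (Szarek, 1976). Thus

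$$\frac{\sigma}{\sqrt2}\sum_jS_{v_j}\le2(D+12Kk)+4rLT\sigma^2.$$

Taking $\sigma^2=(D+12Kk)/(2rLT)$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Fix $\phi=\phi_0+d$ with $\|d\|\le R$, and write $\Lambda_v=A_v-\tilde A_v$. Given a node $v$ and boundary states $e$, let $Q_v$ be the law of the path obtained by drawing midpoints from the top down using the distributions $q_u$. Let $\pi_v$ be the law of the states inside $v$ under $\pi_\phi$, given $X_v=e$. Finally, put $\Psi_v(x)=\sum_{u\subseteq v}\psi_u^{(x_u)}$.

**Lemma 1.** *We have $\pi_v(x)=Q_v(x)\exp\big(\Psi_v(x)-\Lambda_v^{(e)}\big)$. In particular, $\Lambda_v^{(e)}=\log\mathbb E_{Q_v}e^{\Psi_v}$.*

*Proof.* Evaluate all entries along the path $x$. In the product $Q_v(x)e^{\Psi_v(x)}$, an internal node $u$ contributes $\exp(\tilde A_{u^-}+b_m+\tilde A_{u^+}-\tilde A_u)$, by (3). A leaf contributes $\exp(A_u-\tilde A_u)$. All tangent terms cancel except $-\tilde A_v^{(e)}$. The remaining factors are the transitions and emissions along $x$, whose product is $\pi_v(x)\exp A_v^{(e)}$. ∎

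**Lemma 2.** *Under Condition 1, $-LR^2/2\le\psi_v^{(e)}\le w_v$, and hence $|\Lambda_v^{(e)}|\le W_v$. Under Conditions 1–3, the bound (4) holds.*

*Proof.* At a leaf, the first claim is Taylor's theorem. At an internal node, fix $(i,j)$. Let $p_k$ and $g_k$ be the values at $\phi_0$ of $q_v(k\mid i,j)$ and $\nabla(A_{v^-}^{(i,k)}+b_m^{(k)}+A_{v^+}^{(k,j)})$. By (1), $\bar g=\sum_kp_kg_k$ equals $\nabla A_v^{(i,j)}(\phi_0)$. Therefore

$$\psi_v^{(i,j)}=\log\sum_kp_k\exp\big(d\cdot(g_k-\bar g)+\epsilon_k\big),\qquad|\epsilon_k|\le LR^2/2,$$

where $\epsilon_k$ is the Taylor remainder of $b_m^{(k)}$. Under $p$, the variable $d\cdot(g_k-\bar g)$ is centered and bounded in absolute value by $RG_v$. By Jensen's inequality and Hoeffding's lemma, the logarithm of its exponential moment lies in $[0,\chi(RG_v)]$. This bounds $\psi_v$, and Lemma 1 then bounds $\Lambda_v$.

For (4), note that $\chi$ is increasing and that $\chi(x_1+\dots+x_n)\le n\sum_i\chi(x_i)$. Indeed, if all $x_i\le1$ this is Cauchy–Schwarz, and otherwise the sum is at most $n\max x_i=n\chi(\max x_i)$. Since $\bar g$ is an average of the $g_k$,

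$$G_v\le S_{v^-}+S_{v^+}+2\max_k\|\nabla b_m^{(k)}(\phi_0)\|.$$

There are at most $3T$ nodes, and each time index is the midpoint of exactly one. Condition 3 therefore gives

$$W\le14LTR^2+3\sum_v\chi(RS_v).$$

The nodes on one level have disjoint interiors. Sort their values $RS_v$ as $x_1\ge x_2\ge\cdots$, and put $E=rLTR^2$. Theorem 1, applied to the $k$ largest, gives

$$x_k\le\frac{8\sqrt{ED}}k+\sqrt{\frac{768KE}k},\qquad\text{so}\qquad\chi(x_k)\le\frac{16\sqrt{ED}+1536KE}k.$$

We have $\sum_{k\le T+1}1/k\le h$, and there are $h$ levels. Since $2\sqrt{ED}\le E+D$, the bound (4) follows. ∎

**Lemma 3.** *Run Algorithm 2 at $v$, and let $\rho=Z_v^{(1,1)}\exp(-\Lambda_v^{(1,1)})$. Then $\rho>0$, $\mathbb E\rho=1$ and $\mathbb E\rho^2\le e^{W_v/\lambda}$. If also $\lambda\ge2W_v$, then $\mathbb E(\log\rho)^2\le4W_v/\lambda$. The expected number of visits is at most $1+h\lambda W_v$.*

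*Proof.* For a path $x$, let $z_u=\psi_u^{(x_u)}/(\lambda w_u)$, so that $|z_u|\le1/2$. Unrolling step 3 gives $Z_v^{(1,1)}=\mathbb E_{Q_v}\prod_u(1+z_u)^{n_u}$. By Lemma 1,

$$\rho=\mathbb E_{\pi_v}Y(X),\qquad\text{where}\quad Y(x)=\prod_{u\subseteq v}(1+z_u)^{n_u}e^{-\lambda w_uz_u}>0.$$

For fixed $x$ and real $a$, the Poisson generating function gives

$$\mathbb E\,Y(x)^a=\exp\sum_u\lambda w_u\big[(1+z_u)^a-1-az_u\big].$$

The bracket equals $0$ for $a=1$ and $z_u^2$ for $a=2$. For $a=-1$ it equals $z_u^2/(1+z_u)\le2z_u^2$. Hence

$$\mathbb EY(x)=1,\qquad\mathbb EY(x)^2\le\exp\Big(\frac1\lambda\sum_u|\psi_u^{(x_u)}|\Big)\le e^{W_v/\lambda},\qquad\mathbb EY(x)^{-1}\le e^{2W_v/\lambda}.\tag{7}$$

Averaging over $x$ and using Jensen's inequality gives $\mathbb E\rho=1$, $\mathbb E\rho^2\le e^{W_v/\lambda}$ and $\mathbb E\rho^{-1}\le e^{2W_v/\lambda}$. Since $(\log\rho)^2\le\rho+\rho^{-1}-2$, we obtain $\mathbb E(\log\rho)^2\le e^{2W_v/\lambda}-1$. This is at most $4W_v/\lambda$ when $\lambda\ge2W_v$. Finally, the expected number of marks is $\lambda W_v$, and each causes at most $h$ visits. ∎

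*Proof of Theorem 2.* Lemma 2 gives (4), and Lemma 3 at the root gives (a).

For (b), the construction gives $\hat\pi_\phi(x)=\pi_\phi(x)Y(x)/\rho$. Consequently,

$$2\|\hat\pi_\phi-\pi_\phi\|_{\rm TV}\le\mathbb E_{\pi_\phi}|Y/\rho-Y|+\mathbb E_{\pi_\phi}|Y-1|=|1-\rho|+\mathbb E_{\pi_\phi}|Y-1|\le2\,\mathbb E_{\pi_\phi}|Y-1|.$$

Square this and apply Jensen's inequality and (7). The law of $(X_{t-1},X_t)$ under $\hat\pi_\phi$ is found by propagating the law of the boundary states from the root to the leaf $(t-1,t)$. This takes $O(h)$ visits.

For (c), all matrices are evaluated at entry $(1,1)$, and $\|\cdot\|_2$ denotes the root mean square. Put $c_v=\max(1,W_v^2)$. At a leaf, let $U_v=\Lambda_v$. At an internal node, let $U_v$ be the logarithm of the output of Algorithm 2 at $v$ with $\lambda_v=2c_v/W_v$. Since $\lambda_v\ge2\max(1,W_v)$, Lemma 3 shows that $U_v$ takes $O(hc_v)$ expected visits and that

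$$\|U_v-\Lambda_v\|_2\le\sqrt2\min(1,W_v).\tag{8}$$

We now list $O(T)$ random terms $I_j$. Each has a size $a_j$ and a cost parameter $c_j\ge1$, takes $O(hc_j)$ expected visits, and satisfies

$$\|I_j\|_2\le9a_j/\sqrt{c_j}.\tag{9}$$

*Leaves and light nodes.* A leaf contributes $U_v$. An internal node with $W_v\le1$ contributes $U_v-U_{v^-}-U_{v^+}$. In both cases take $(a_j,c_j)=(KW_v,1)$. By Lemma 2 and (8), the norm is at most $5W_v$.

*Heavy nodes.* For an internal node with $W_v>1$, let $F_v=\tilde A_{v^-}+B_m+\tilde A_{v^+}-\tilde A_v$. By (1) and (5),

$$|\Lambda_v-\Lambda_{v^-}-\Lambda_{v^+}-F_v|=|A_v-A_{v^-}-A_{v^+}-B_m|\le4K.$$

Such a node contributes two terms.

- The first is $F_v$, with $(a_j,c_j)=(KW_v,1)$. It takes one visit and satisfies $|F_v|\le2W_v+4K\le6KW_v$.
- The second is $U_v-U_{v^-}-U_{v^+}-F_v$, with $(a_j,c_j)=(KW_v,W_v^2)$. By (8), its norm is at most $4K+3\sqrt2\le9K$.

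*Root corrections.* Let $n^*$ be the least $n\ge0$ with $2^nc_o\ge T$, so that $n^*+1\le h$. For $n\le n^*$, define $V_n$ like $U_o$ but with intensity $2^n\lambda_o$. Let $V_{n^*+1}=\Lambda_o$, computed exactly in $O(T)$ visits. The terms are $V_{n+1}-V_n$ for $0\le n\le n^*$, with $(a_j,c_j)=(W,2^nc_o)$. Lemma 3 gives $\|V_n-\Lambda_o\|_2^2\le2W^2/(2^nc_o)$, which implies (9).

The means of the node terms telescope to $\mathbb EU_o$. The means of the root corrections telescope to $\Lambda_o-\mathbb EU_o$. Hence $\sum_j\mathbb EI_j=\Lambda_o$. Moreover, $\sum_vW_v\le hW$, so $a=\sum_ja_j\le3KhW$.

Select term $j$ with probability $p_j=a_j/(ac_j)$. These probabilities sum to at most one, and with the remaining probability no term is selected. They do not depend on $\phi$, so they can be tabulated during the pass and sampled by binary search. Return

$$\hat\ell(\phi)=\tilde A_o(\phi)+I_j/p_j,$$

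or $\tilde A_o(\phi)$ if no term is selected. Then $\mathbb E\hat\ell=\tilde A_o+\Lambda_o=\ell$. The expected number of visits is $O(h\sum_jp_jc_j)=O(h)$. By (9),

$$\operatorname{Var}\hat\ell\le\sum_j\frac{81a_j^2}{c_jp_j}=81a^2\le(27KhW)^2.$$

Substituting (4) completes the proof. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $\Delta_0$ be the value of $\Delta$ at the start of a pass. Phase $j$ has at most $17r\kappa$ rounds, with step $\tau=L^{-1}\sqrt{\mu2^{-j}\Delta_0/(2r)}$. The distance from the anchor to any point evaluated before the next pass is therefore at most

$$\frac{17}{\sqrt2}\sqrt{r\Delta_0/\mu}\ \sum_{j\ge1}2^{-j/2}\le R.$$

Suppose that all estimates so far are within $g/8$ of the true values. We show by induction that each phase ends with $(\ell^*-\ell)/T\le\Delta$.

A phase begins with this gap at most $2\Delta$. Each move increases $\ell/T$ by at least $g/4$. The iterates thus remain in $\Omega$, and there are at most $8\Delta/g=16r\kappa$ moves. So the phase ends with a round in which no move is made.

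If the gap in that round exceeded $\Delta$, some partial derivative of $\ell/T$ would have magnitude at least $\sqrt{2\mu\Delta/r}=2L\tau$. By (6), one of the neighbors would gain at least $2L\tau^2-L\tau^2=g$. Its estimated gain would be at least $3g/4$, which is a contradiction. After $MJ$ phases, this gives the stated accuracy.

It remains to choose the sample sizes. On the event that the earlier estimates are accurate, the anchor lies in $\Omega$, and (2) gives $D\le T\Delta_0$. By Theorem 2(c), the standard deviation of $\hat\ell/T$ is at most $CK^2h^3r^2\kappa\Delta_0$. In phase $j$ we have $g=2^{-j}\Delta_0/(2r\kappa)$. By Chebyshev's inequality, a mean of

$$\lceil C4^jK^4h^6r^6\kappa^4\rceil$$

fresh copies is within $g/8$ with conditional probability at least $3/4$.

There are at most $51r^2\kappa$ estimates per phase. Take each to be the median of $\lceil C\log(2MJr\kappa/\alpha)\rceil$ such means. By Hoeffding's inequality, each then fails with conditional probability at most $\alpha/(51MJr^2\kappa)$. A union bound over the first failure gives the probability claim. Every copy takes $O(h)$ expected visits, whether or not a failure has occurred. Summing over the phases gives the cost. ∎

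*Proof of Corollary 1.* Run Algorithm 1 with $R=(LT)^{-1/2}$. By (2) and (4), $W\le CKrh^2$. For any $\phi$, put $\omega=\max(1,LT\|\phi-\phi_0\|^2)$. Since $\chi(\sqrt\omega\,x)\le\omega\chi(x)$, Lemma 2 gives $|\psi_v|\le\omega w_v$.

Run Algorithm 2 with the weights $\omega w_v$ and with $\lambda=4\max(1,\omega W)$. Lemma 3 applies unchanged. It gives the stated cost and a likelihood ratio $\rho$ with mean one and variance at most $e^{1/4}-1<0.3$.

In stationarity, the retained ratio at the current parameter has the size-biased law of $\rho$. Let $\rho'$ be the independent ratio at the proposal, and let $a$ be the full-data Metropolis–Hastings ratio. The acceptance probability is

$$\mathbb E\min(\rho,a\rho')\ge\min(1,a)\big(1-\tfrac12\mathbb E|\rho-\rho'|\big)\ge\min(1,a)\big(1-\tfrac12\sqrt{0.6}\big)\ge\tfrac12\min(1,a).\qquad∎$$

## Appendix D: Proof of Theorem 4

Inequality (6), Lemma 1, the first part of Lemma 2 and the computation (7) do not use Condition 2. They remain valid under Condition 4.

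*Proof of (a).* Put $B=1/(100\sqrt LR)$. There are at most $h(T+1)/B$ long nodes. If $B<1$, all nodes are long and the estimate is exact. Assume then that $B\ge1$, so that the maximal short nodes partition $(0,T+1)$. Below, sums over $v$ run over these nodes.

The score at $\phi_0$ of any path inside a node $u$ has norm at most $2|u|\sqrt L$. Hence $G_u\le4|u|\sqrt L$ and $w_u\le17LR^2|u|^2$. A child has at most two thirds of the length of its parent, so

$$W_v\le51LR^2|v|^2<0.01,\qquad\sum_vW_v\le51LR^2B(T+1)\le2\sqrt L\,TR.$$

This gives the cost. Positivity and unbiasedness follow as in Lemma 3, with $Y$ now a product over short nodes only. Let $\Xi_v=\sum_{u\subseteq v}|\psi_u^{(X_u)}|$ and $\Xi=\sum_v\Xi_v$. By (7) and Jensen's inequality,

$$\mathbb E\rho^2\le\mathbb E_{\pi_\phi}e^{\Xi/\lambda}\le\big(\mathbb E_{\pi_\phi}e^{\Xi/4}\big)^{4/\lambda}.$$

It suffices to show that $\mathbb E_{\pi_\phi}e^{\Xi/4}\le\exp(D+17LTR^2)$. Write $\Lambda_v[t]=\Lambda_v^{(X_v)}(\phi_0+td)$.

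First, condition on the states at the cut points, which makes the blocks independent. By Lemma 2, $|\psi_u|\le\psi_u+LR^2$, so $\Xi_v\le\Psi_v+2|v|LR^2$. Lemma 1 gives $\pi_v\le e^{0.02}Q_v$ and, by Jensen's inequality, $\mathbb E_{Q_v}\Psi_v\le\Lambda_v[1]$. Since $0\le\Xi_v\le0.01$,

$$\mathbb E_{\pi_v}e^{\Xi_v/4}\le1+\tfrac12\mathbb E_{Q_v}\Xi_v\le\exp\big(\tfrac12\Lambda_v[1]+|v|LR^2\big).\tag{10}$$

Second, let $z$ be the inner product of $d$ with the centered path score inside $v$, under the conditional law at $\phi_0$. Then $|z|\le4|v|\sqrt LR\le0.04$. By Taylor's theorem,

$$\big|\Lambda_v[t]-\log\mathbb Ee^{tz}\big|\le t^2|v|LR^2.$$

For centered $z$ of this size, $\log\mathbb Ee^z\le0.53\,\mathbb Ez^2$ and $\log\mathbb Ee^{2z}\ge1.8\,\mathbb Ez^2$. Therefore

$$3\Lambda_v[1]\le\Lambda_v[2]+7|v|LR^2.\tag{11}$$

Third, for states $x$ at the cut points, let $H_t(x)$ be the value of $\sum_vA_v^{(x_v)}+\sum_{\text{cut points }s}b_s^{(x_s)}$ at $\phi_0+td$. Thus $\sum_xe^{H_t(x)}=e^{\ell(\phi_0+td)}$. Tangent terms cancel in a second difference, so (11) gives

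$$\frac{H_0+H_2}2-H_1\ge\sum_v\big(\tfrac12\Lambda_v[2]-\Lambda_v[1]\big)-\tfrac12LTR^2\ge\tfrac12\sum_v\Lambda_v[1]-8LTR^2.$$

Combining this with (10) and applying Cauchy–Schwarz,

$$\begin{aligned}\mathbb E_{\pi_\phi}e^{\Xi/4}&\le e^{10LTR^2-\ell(\phi_0+d)}\sum_xe^{(H_0(x)+H_2(x))/2}\\&\le\exp\Big(10LTR^2+\frac{\ell(\phi_0)+\ell(\phi_0+2d)}2-\ell(\phi_0+d)\Big).\end{aligned}$$

The definition of $D$, together with (6) at displacement $-2d$, gives

$$\ell(\phi_0+2d)\le\ell(\phi_0)+2\nabla\ell(\phi_0)\cdot d+2D+12LTR^2.$$

Applying (6) at displacement $d$ now bounds the exponent by $D+17LTR^2$. ∎

*Proof of (b).* We encode the index problem of one-way communication (Kremer et al., 1999). The chain starts in state 1, moves to state 2 with probability $1/T$ at each step, and never returns. The emissions are $\mathcal N(\phi,I_r)$ in state 1 and $\mathcal N(-\phi,I_r)$ in state 2. Let $\nu$ be the number of observations emitted in state 1. Its prior satisfies $\mathbb P(\nu=t)\ge1/(eT)$ for every $1\le t\le T$.

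Put $n=\lceil\sqrt{T\log T}\rceil$, $M=\lfloor T/(2n)\rfloor$ and $R=2n/T$. Choose unit vectors $u_1,\dots,u_M$ with pairwise inner products at most $1/2$. Random sign vectors and Hoeffding's inequality show that this is possible with $r=O(\log T)$.

For $\beta\in\{0,1\}^M$, the data consist of $M$ segments followed by zeros. Segment $k$ has $n$ copies of $\beta_ku_k$ and then $n$ copies of $-\beta_ku_k$. Condition 4 holds with $L=1$ at $\phi_0=0$. The partial sums $\Sigma_t=y_1+\dots+y_t$ satisfy $\Sigma_T=0$ and $\|\Sigma_t\|\le n$. Hence

$$\ell(\phi)-\ell(0)=-\tfrac12T\|\phi\|^2+\log\mathbb Ee^{2\phi\cdot\Sigma_\nu}\le-\tfrac12T\|\phi\|^2+2n\|\phi\|\le\frac{2n^2}T=O(\log T).$$

Now take $\phi=Ru_k$. If $\beta_k=1$, the middle of segment $k$ shows that the logarithm of the expectation is at least $4n^2/T-\log(eT)$. If $\beta_k=0$, it is at most $2n^2/T$. These bounds differ by at least $\log T-1$, which exceeds 2 for large $T$. The summary therefore determines each $\beta_k$ with probability at least $2/3$.

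Let $\beta$ be uniform. By Fano's inequality, the summary carries at least $1-H_{\rm bin}(1/3)>0.08$ bits of information about each $\beta_k$, where $H_{\rm bin}$ is the binary entropy. The $\beta_k$ are independent, so it carries at least $0.08M=\Omega(\sqrt{T/\log T})$ bits about $\beta$. ∎
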